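\documentclass[onecolumn,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\tr}{\operatorname{Tr}}

\begin{document}

\title{On Multifractal Eigenvectors in invariant Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Franchini proposed to detect localization in a $U(N)$-invariant matrix model through the
response of its eigenvectors, for instance to Dyson's Brownian motion, and asked whether an
invariant model can be multifractal. We answer this question for the stationary Brownian
dynamics, by studying the overlaps of a typical eigenvector with the eigenbasis at a later
time. For Hermitian matrices, with any $C^2$ confining potential and at any time, the
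R\'enyi entropies of order $q\ge 1/2$ agree up to $O(\ln\ln N)$, so there is a single
fractal dimension in that range. For normal matrices the answer is positive. In the
Gaussian normal model the mass exponent at time $T$ is $\tau(q)=\min\{q-1,qT\}$, and for
other fixed $C^2$ confining potentials $T$ is multiplied by $\pi$ times the local
eigenvalue density. If the potential may depend on $N$, then every function on $q>0$ that
can be the mass exponent of a sequence of unit vectors is realized by all but $o(N)$
eigenvectors of an invariant normal model. The results on normal matrices follow from a
formula that gives the overlaps, up to factors $N^{o(1)}$, in terms of the eigenvalues.
\end{abstract}

\maketitle

At a fixed time the eigenvectors of an invariant matrix model are Haar distributed, whatever
the potential. Their rigidity, however, depends on the eigenvalues. In \cite{franchini},
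Franchini proposed to use this rigidity as a basis-independent notion of localization: one
lets the matrix move and expands the old eigenvectors in the new ones. He argued that gaps
in the spectrum give this overlap matrix a block structure. Following
\cite{canali}, he then suggested that the weakly confined models of \cite{muttalib} should
show a much finer structure, with multifractal eigenvectors like those at an Anderson
transition \cite{evers}.

In this work we determine how far this proposal can be taken for the Brownian dynamics on
which the geometric argument of \cite{franchini} rests. The outcome is decided by the
dimension of the space in which the eigenvalues lie. If they are real, no potential, weakly
confining or not, gives a typical eigenvector more than one fractal dimension for
$q\ge1/2$. If they are complex, as in the normal matrix model \cite{chau}, the dynamics is
critical. Already for the Gaussian potential the fractal dimensions depend on $q$, until a
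transition to ergodicity at a finite time. With $N$-dependent potentials, every
multifractal spectrum on $q>0$ occurs.

The closest rigorous results concern the Rosenzweig--Porter model \cite{kravtsov}, a fixed
Hermitian matrix plus mean-field noise. For regular initial spectra its eigenvectors have a
Lorentzian profile \cite{soosten,benigni} and a single dimension for $q>1/2$ \cite{fss};
local laws and profile bounds for arbitrary initial spectra are proved in \cite{ceh}. Kutlin
and Khaymovich \cite{kutlin} argued that in such models genuine multifractality can come
only from an irregular distribution of the levels. De Tomasi and Khaymovich \cite{detomasi}
found that complex levels obstruct the fractal phase of a non-Hermitian version. That a
logarithmically divergent sum over scales signals criticality is an idea of Levitov
\cite{levitov}, and it underlies the non-invariant banded matrices of \cite{mirlin}. On
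quantum star graphs, prescribed multifractal laws have been realized along subsequences of
eigenfunctions \cite{nietschmann}. The generator of Brownian motion on normal matrices is
derived in \cite[App.~A]{attz}, and the dynamics of the eigenvalues is studied in
\cite{bcf}. We know of no earlier computation of the fractal dimensions of its eigenvectors,
and of no earlier proof of multifractality in an invariant model. Our main tools are the
eigenvector moment flow of Bourgade and Yau \cite{by} and the forward--backward
decomposition of Lyons and Zheng \cite{lz}.

\section{General Considerations}

Let ${\bf M}=\sum_k z_k u_ku_k^\dagger$ be Hermitian ($z_k\in\R$) or normal ($z_k\in\C$),
with weight $e^{-\tr Q({\bf M})}$. In both cases the eigenvalues have density proportional
to
\begin{equation}\label{gas}
 \prod_{k<m}|z_k-z_m|^2\prod_k e^{-Q(z_k)} .
\end{equation}
The potential $Q=Q_N$ may depend on $N$. We always assume that it is $C^2$ and confining, by
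which we mean that (\ref{gas}) is integrable. The usual weight $e^{-N\tr V}$ corresponds to
$Q(z)=NV(z/\sqrt N)$.

The Hilbert--Schmidt line element is
$\sum_k|\de z_k|^2+2\sum_{k<m}|z_k-z_m|^2|\langle u_m,\de u_k\rangle|^2$, and the
associated Langevin dynamics is
\begin{align}
 \de z_k&=\de B_k-\tfrac12\nabla Q(z_k)\,\de t+\sum_{m\ne k}c_{km}(z_k-z_m)\,\de t,
 \label{dz}\\
 \de u_k&=\sum_{m\ne k}\sqrt{c_{km}}\;u_m\,\de W_{km}-\tfrac12\Gamma_k u_k\,\de t,
 \qquad c_{km}=\frac1{|z_k-z_m|^2},\quad \Gamma_k=\sum_{m\ne k}c_{km}.\label{du}
\end{align}
The $B_k$ are standard Brownian motions on $\R$ or $\R^2$. The $W_{km}=-\overline{W_{mk}}$,
$k<m$, are complex Brownian motions with $\E|W_{km}(t)|^2=t$, and all these are independent.
In the Hermitian case this is the dynamics of \cite{franchini}, up to normalization. We
start it from (\ref{gas}). The eigenvalue process is then stationary and reversible. It has
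no collisions or explosions, since its invariant measure is finite and the collision set has
zero capacity \cite{fot}. Multiplying ${\bf M}$ by $s$ multiplies time by $s^2$.

Choose an index $i$ uniformly at random, independently of everything else, and put
\begin{equation}
 w_j(t)=|\langle u_i(0),u_j(t)\rangle|^2,\qquad w_j=w_j(T),\qquad
 \tau_N(q)=-\frac{\ln\sum_j w_j^q}{\ln N}\quad(q>0).
\end{equation}
A statement that holds with probability tending to one (w.h.p.) therefore holds for all but
$o(N)$ eigenvectors. The fractal dimensions are $D_q=\tau(q)/(q-1)$, where $\tau$ is the
limit of $\tau_N$. Call a function $\tau:(0,\infty)\to\R$ \emph{admissible} if
\begin{equation}
 \tau \text{ is concave},\qquad \tau(1)=0,\qquad \tau\ge-1,\qquad
 \tau(q)/q\text{ is non-decreasing}.
\end{equation}
The function $\tau_N$ of any unit vector in $\C^N$ is admissible, and so is any finite limit
of such functions.

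The following heuristic explains the role of the dimension. Given the eigenvalues, the mean
of $w_j(t)$ is the law of a random walk with rates $c_{km}$. On a line, the rate of jumps
longer than $R$ is of order $1/R$, so one scale separates the frequent jumps from the rare
ones. In a plane with eigenvalue density $\rho$, jumps of length between $R$ and $2R$ have
rate $2\pi\rho\ln2$ for every $R$. The probability of avoiding all jumps longer than $R$ is
then a power of $R$, and its exponent can be changed from scale to scale by changing the
density seen at that scale.

\section{Multifractality in normal matrix models}

\paragraph*{Profile of an eigenvector:}
Write $B(z,r)$ for a closed disc, and make the following assumption.
\begin{quote}
(A) There are a constant $K\ge1$ and discs $\D=B(0,R_N)$, $\sqrt N/K\le R_N\le N^K$, such
that $\Delta Q\le K$ on $2\D$ and, under (\ref{gas}), all eigenvalues lie in $\D$ w.h.p.
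\end{quote}
Let $\zeta_k=z_k(0)-z_i(0)$ and define
\begin{equation}\label{profile}
 n(r)=\#\{k:|\zeta_k|\le r\},\qquad \Lambda(r)=\sum_{|\zeta_k|>r}\frac1{|\zeta_k|^2},\qquad
 \Pi(r)=\max_{R\ge\max(r,1)}\frac{e^{-T\Lambda(R)}}{R^2}.
\end{equation}

\begin{theorem}\label{t:profile}
Consider a normal model satisfying (A), and fix $T,\varepsilon>0$. Then w.h.p.:

(a) $w_j\le N^{\varepsilon}\Pi(|\zeta_j|)$ for every $j$;

(b) for every $r\in\{1,2,4,\dots\}$, at most $N^{-\varepsilon/22}n(r)$ of the indices with
$|\zeta_j|\le r$ have $w_j<N^{-\varepsilon}\Pi(|\zeta_j|)$.

\noindent Consequently, for every $q>0$, in probability,
\begin{equation}\label{ipr}
 w_i=N^{o(1)}\Pi(1),\qquad \sum_jw_j^q=N^{o(1)}\max_{r\ge1}\,n(r)\,\Pi(r)^q .
\end{equation}
\end{theorem}

\paragraph*{Fixed potentials:}
Let $V\in C^2(\C)$ satisfy $V(z)\ge(2+c)\ln|z|$ for large $|z|$, for some $c>0$. The limiting
eigenvalue density of the model $e^{-N\tr V}$ is $\Delta V/4\pi$ on a compact set.

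\begin{theorem}\label{t:fixed}
Let $Q(z)=NV(z/\sqrt N)$ with such a $V$, fix $T>0$, and put
$g=\frac T4\,\Delta V\big(z_i(0)/\sqrt N\big)$. Then, for every $q>0$, in probability,
\begin{equation}
 \tau_N(q)=\min\{q-1,\,qg\}+o(1),\qquad w_i=N^{-\min(g,1)+o(1)} .
\end{equation}
\end{theorem}

For $V=|z|^2$ we have $g=T$. For $T<1$ the dimensions are $D_q=1$ up to $q=1/(1-T)$ and
$D_q=qT/(q-1)$ beyond, while $D_q\equiv1$ for $T\ge1$. For the planar double well
$V=|z^2-a|^2$ we have $g=4T|z|^2$. The circle $|z|=1/(2\sqrt T)$ then separates
multifractal eigenvectors from ergodic ones, whether or not the spectrum has a gap.

\paragraph*{Prescribed spectra:}
By Theorem~\ref{t:fixed}, a fixed potential gives at most two linear branches. Without this
restriction, anything is possible.

\begin{theorem}\label{t:any}
For every admissible $\tau$ there are smooth confining potentials $Q_N$ on $\C$, with
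$0\le\Delta Q_N\le4$, such that at time $T=1$ we have $\tau_N(q)\to\tau(q)$ in probability for
every $q>0$.
\end{theorem}

An example is the parabolic law familiar from the Anderson transition \cite{evers}:
$\tau(q)=(q-1)(1-\gamma q)$ for $q\le\gamma^{-1/2}$ and $\tau(q)=(1-\sqrt\gamma)^2q$ beyond,
with $0<\gamma<1$. The potentials that we construct grow logarithmically, and their
eigenvalues fill a hierarchical array of droplets. They are thus both weakly confining and
multi-cut, the two features singled out in \cite{franchini}.

\section{No multifractality in Hermitian models}

Let $S_q=(1-q)^{-1}\ln\sum_jw_j^q$ be the R\'enyi entropies. They are non-increasing in $q$,
and $S_\infty=-\ln\max_jw_j$.

\begin{theorem}\label{t:herm}
There is a universal constant $C$ such that, for any sequence of $C^2$ confining potentials
$Q_N$ on $\R$ and any times $T=T_N>0$, w.h.p.
\begin{equation}
 S_\infty\ \ge\ S_{1/2}-C\ln\ln N .
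\end{equation}
In particular, all the dimensions $S_q/\ln N$ with $1/2\le q\le\infty$ agree up to $o(1)$.
\end{theorem}

No regularity of the eigenvalue density is assumed. The theorem covers any number of cuts,
critical points at which a gap opens, and the potentials of \cite{muttalib} that grow like
$\ln^2|x|$.

\section{Discussion \& Conclusions}

For the Brownian dynamics, Theorems~\ref{t:any} and~\ref{t:herm} locate the limit of the
proposal in \cite{franchini}. An invariant model can have any multifractal spectrum on
$q>0$, but with real eigenvalues a typical eigenvector has only one dimension for $q\ge1/2$.
In the plane, the exponents are determined by the eigenvalue density across scales, through
(\ref{profile}).

Our exponents are those of a typical eigenvector in a typical realization. We make no claim
about moments averaged over all eigenvectors, which exceptional vectors may dominate, or
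about $q\le0$. The theorems also do not concern the static problem in which a
symmetry-breaking term is added to the action, as in \cite{moshe}. Finally, the mechanism
found here uses the ordinary planar Coulomb gas, and we do not claim that it lies in the
universality class of an Anderson transition.

\appendix
\section{Methods}

Throughout, $N$ is large, $L=\ln N$ and $h=L^{10}$. The constants $c,C$ may depend on $K$ and
$T$, and on other parameters that are held fixed as $N\to\infty$. We write $\E_W$ and
$\Prob_W$ for averages over $W$, with $i$ and the eigenvalue paths fixed. We will use the
covering inequality
\begin{equation}\label{cover}
 \int_{B(y,r)}\frac{\mu(\de z)}{\mu(B(z,r))}\le C ,
\end{equation}
valid for every finite measure $\mu$ on $\C$. To prove it, split $B(y,r)$ into $C$ sets of
diameter at most $r$; each contributes at most $1$.

\subsection{Methods: The moment flow}

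The amplitudes $\psi_k=\langle u_i(0),u_k\rangle$ solve (\ref{du}). By It\^o's formula,
given the eigenvalue paths, $w(t)$ is a diffusion with generator
\begin{equation}\label{gen}
 \sum_{k<m}c_{km}\left[(w_m-w_k)(\partial_k-\partial_m)+w_kw_m(\partial_k-\partial_m)^2\right].
\end{equation}
For $y\in\{1,\dots,N\}^p$, let $\eta_k$ be the number of entries equal to $k$, let
$\omega(y)=\prod_k\eta_k!$, and let $f_t(y)=\E_W\prod_rw_{y_r}(t)/\omega(y)$. Applying
(\ref{gen}) to monomials gives the moment flow of \cite{by}:
\begin{equation}\label{emf}
 \partial_tf=\mathcal Lf,\qquad
 \mathcal Lf(y)=\sum_{r=1}^p\sum_{m\ne y_r}c_{y_rm}(1+\eta_m)\left[f(y^{r\to m})-f(y)\right].
\end{equation}
Here $y^{r\to m}$ is $y$ with its $r$-th entry replaced by $m$. The operator $\mathcal L$
generates a Markov chain that is reversible with respect to $\omega$. For $p=1$ it is
$(Av)_k=\sum_mc_{km}(v_m-v_k)$.

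\begin{lemma}\label{l:super}
Put $(\mathcal Mv)_k=-\partial_tv_k+(Av)_k+p\max_mc_{km}(v_m-v_k)_+$. If $v>0$ is Lipschitz
in time, $v_i(0)\ge1$ and $\mathcal Mv\le0$, then $\E_Ww_j(t)^p\le p!\,v_j(t)^p$.
\end{lemma}

\begin{proof}
Let $F(y)=\prod_rv_{y_r}$. In $\mathcal LF$, the terms containing $\eta_m$ describe jumps
onto one of the other $p-1$ particles. Hence
$(\mathcal L-\partial_t)F\le F\sum_r(\mathcal Mv)_{y_r}/v_{y_r}\le0$. Since $f_0\le F_0$, the
maximum principle gives $f\le F$.
\end{proof}

\subsection{Methods: Control of the eigenvalues}

We recall three facts on the planar gas (\ref{gas}); see \cite{hkpv}. It is determinantal,
and its kernel is the projection onto the polynomials of degree less than $N$ in
$L^2(e^{-Q})$. Given an eigenvalue at $z$, the others are determinantal, with the projection
onto the polynomials that vanish at $z$. In both cases the number of points in a set is a
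sum of independent Bernoulli variables. Let $\rho_1,\rho_2$ be the correlation functions, so
that $\rho_1(z)=\max_{\|P\|=1}|P(z)|^2e^{-Q(z)}$ and $\rho_2\le\rho_1\otimes\rho_1$. The next
lemma is a standard subharmonicity estimate, as in \cite{ahm}.

\begin{lemma}\label{l:static}
If $\Delta Q\le\kappa$ on $B(z,r)$, with $\kappa\ge0$, then
$\rho_1(z)\le\kappa/[4\pi(1-e^{-\kappa r^2/4})]$; for $\kappa=0$ this means $1/\pi r^2$. If
$\Delta Q\le K$ on $B(z,5)$, then $\rho_2(z,y)\le C|z-y|^2\rho_1(z)$ for $|z-y|\le1$.
\end{lemma}

\begin{proof}
For a polynomial $P$, the function $|P(y)|^2e^{-Q(y)+\kappa|y-z|^2/4}$ is subharmonic on
$B(z,r)$. Multiply its mean value inequality on the circle of radius $s$ by
$2\pi se^{-\kappa s^2/4}$ and integrate over $s\le r$. This gives the first claim.

By Lagrange's identity, $y\mapsto\rho_2(z,y)/|z-y|^2$ is a sum of functions
$|P(y)|^2e^{-Q(y)}$. The mean value inequality on circles about $y$ bounds it by
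$C\int_{2\le|y'-y|\le3}\rho_2(z,y')\,\de y'\le C\rho_1(z)$.
\end{proof}

The reversed eigenvalue process solves (\ref{dz}) with other Brownian motions $\hat B_k$.
Subtracting the two equations cancels the drifts \cite{lz}. On a time interval $[0,T']$ this
gives
\begin{equation}\label{lz}
 2\,[z_k(t)-z_k(s)]=B_k(t)-B_k(s)-\hat B_k(T'-s)+\hat B_k(T'-t).
\end{equation}
Let $\Omega$ be the event on which:
\begin{itemize}
\item all $z_k(0)$ lie in $\D$, and each disc of radius $r\ge L$ contains at most $Cr^2$ of
them;
\item $|z_k(t)-z_k(0)|\le L$ for all $k$ and $t\le T+1$;
\item each $z_k$ oscillates by at most $Lh^{-1/2}=L^{-4}$ on each interval of the time grid
$h^{-1}\mathbb Z$ that meets $[0,T]$.
\end{itemize}
Under (A), $\Omega$ holds w.h.p. The first item follows from Lemma~\ref{l:static} and
Chernoff's bound on polynomially many squares of side $L$. The other two follow from
(\ref{lz}).

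Let $\xi_k(t)$ be the piecewise linear interpolation of $z_k(t)-z_i(0)$ on the grid. On
$\Omega$ we have $|\xi_k-\zeta_k|\le L\le h$ and $|\dot\xi_k|\le L^6$. Close pairs of
eigenvalues have large rates $c_{km}$, and the next lemma shows that they are harmless for
functions of the $\xi_k$.

\begin{lemma}\label{l:paths}
Under (A), w.h.p. $\Omega$ holds and there is a function $b(t)\ge1$ with
$\int_0^Tb\,\de t\le C$ such that, whenever $R\ge h$ and $|\zeta_k|\le R$,
\begin{equation}\label{near}
 |\dot\xi_k|+\sum_{m:\,|\zeta_m|\le R}c_{km}|\xi_k-\xi_m|\le b(t)R .
\end{equation}
Moreover, $\E[\Gamma_k(t)1_\Omega]\le CL^3$ for $t\le T$.
\end{lemma}

\begin{proof}
Work on $\Omega$. Write $d_m=|z_k-z_m|$ and $Y_k=\sum_{0<d_m<1}d_m^{-2}$; this sum has at
most $CL^2$ terms. We have $c_{km}|\xi_k-\xi_m|\le d_m^{-1}+2L^{-4}d_m^{-2}$. The terms with
$d_m\ge1$ contribute at most $CR$ to (\ref{near}). Since $d^{-1}\le L^4+L^{-4}d^{-2}$, the
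others contribute at most $CL^6+3L^{-4}Y_k$. So (\ref{near}) holds with
\[
 b=C+6L^{-4}Y^*,\qquad Y^*=\max_k\frac{Y_k}{h+|\zeta_k|}.
\]
Take $s=2-1/L$. H\"older's inequality, stationarity and Lemma~\ref{l:static} give
\[
 \E[Y_k^s1_\Omega]\le CL^2\int_0^1r^{3-2s}\,\de r\le CL^3 .
\]
Since $|\zeta_k|\le2N^K$, we have $(Y^*)^s\le C\sum_kY_k^s(h+|\zeta_k|)^{-2}$. The average of
$(h+|\zeta_k|)^{-2}$ over $i$ is at most $CL/N$. Hence $\E[(Y^*)^s1_\Omega]\le CL^4$, and so
$\E[Y^*1_\Omega]\le CL^3$. Markov's inequality now bounds $\int b$. Finally,
$\Gamma_k\le Y_k+CL^2$ on $\Omega$.
\end{proof}

In the next two subsections we fix $i$ and eigenvalue paths as in Lemma~\ref{l:paths}. If
$R\ge h$, $|\zeta_k|\le4R$ and $|\zeta_m|>16R$, then $|z_k-z_m|$ differs from $|\zeta_m|$ by
at most $6R$. Together with $n(r)\le Cr^2$, this gives
\begin{equation}\label{far}
 c_{km}\le\frac4{|\zeta_m|^2},\qquad
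 \Big|\sum_{m:\,|\zeta_m|>16R}c_{km}-\Lambda(R)\Big|\le C .
\end{equation}
Also $\Lambda(h)\le CL$. Since $\Lambda$ is non-increasing,
\begin{equation}\label{doubling}
 \Pi(r)\le4\Pi(2r),\qquad \Pi(r)\le h^2\,\Pi(\max(r,h)).
\end{equation}

\subsection{Methods: Upper bound on the overlaps}

Let $\Pi_t$ denote (\ref{profile}) with $t$ in place of $T$.

\begin{lemma}\label{l:upper}
For all integers $p\ge1$, all $j$ and all $t\le T$,
\[
 \big(\E_Ww_j(t)^p\big)^{1/p}\le e^{Cp\sqrt L}\,\Pi_t(\max(|\zeta_j|,h)).
\]
\end{lemma}

\begin{proof}
Let $R$ range over $h,2h,4h,\dots$ and put $\varphi^R_k=\chi(|\xi_k|/R)$, where $\chi=1$ on
$[0,2]$, $\chi=0$ on $[3,\infty)$, and $\chi$ is linear in between. Then $\varphi^R_k=1$ if
$|\zeta_k|\le R$, and $\varphi^R_k=0$ if $|\zeta_k|>4R$. We claim that
\begin{equation}\label{bump}
 (\mathcal M\varphi^R)_k\le
 \begin{cases}-\Lambda(R)\varphi^R_k+Cp\,b,&|\zeta_k|\le16R,\\
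 Cp\,R^2/|\zeta_k|^2,&|\zeta_k|>16R.\end{cases}
\end{equation}
In the first case, the time derivative and the terms with $|\zeta_m|\le16R$ are bounded by
(\ref{near}), because $\varphi^R$ is $R^{-1}$-Lipschitz in $\xi$. The remaining terms have
$\varphi_m^R=0$, and (\ref{far}) applies to them whenever $\varphi_k^R\ne0$. In the second
case $\varphi_k^R\equiv0$, and there are at most $n(4R)\le CR^2$ nonzero terms, each with
$c_{km}\le4|\zeta_k|^{-2}$.

Put $\epsilon=L^{-1/2}$, $a_R(t)=R^{-2+\epsilon}e^{-t\Lambda(R)}$ and
$\bar v=\sum_Ra_R\varphi^R$. The operator $\mathcal M$ is subadditive and positively
homogeneous, and $\dot a_R=-\Lambda(R)a_R$. So (\ref{bump}) gives
\[
 (\mathcal M\bar v)_k\le Cp\,b\sum_{R\ge|\zeta_k|/16}a_R
 +\frac{Cp}{|\zeta_k|^2}\sum_{R<|\zeta_k|/16}R^{\epsilon}e^{-t\Lambda(R)} .
\]
Now $\bar v_k\ge\sum_{R\ge|\zeta_k|}a_R$ and $a_R\le4a_{2R}$, so the first sum is at most
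$C\bar v_k$. If the second sum is not empty, let $R'$ be the first radius above $|\zeta_k|$.
The second term is then at most $Cp\,\epsilon^{-1}a_{R'}\le Cp\,\epsilon^{-1}\bar v_k$.
Therefore
\[
 v=h^2\exp\Big(Cp\int_0^t(b+\epsilon^{-1})\Big)\,\bar v
\]
satisfies the hypotheses of Lemma~\ref{l:super}.

It remains to bound $\bar v_j\le\sum_{R\ge|\zeta_j|/4}a_R$. There are $O(L)$ radii up to
$4N^K$, and for them $R^\epsilon\le e^{C\sqrt L}$. For $R\ge2N^K$ we have $\Lambda(R)=0$,
and the series is geometric. Hence $\bar v_j\le e^{C\sqrt L}\,\Pi_t(\max(|\zeta_j|,h))$.
\end{proof}

\subsection{Methods: Lower bound on the overlaps}

We first bound a weighted mass from below, and then pass to single entries.

\begin{lemma}\label{l:mass}
Let $R\ge h$, $\phi_k=(R^2+|\xi_k|^2)^{-1}$ and $Z=\sum_k\phi_kw_k$. For fixed $\beta>0$,
with $\Prob_W$-probability at least $1-e^{-cL^2}$,
\[
 Z(t)\ge N^{-\beta}R^{-2}e^{-t\Lambda(R)}\qquad\text{for all }t\le T.
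\]
\end{lemma}

\begin{proof}
By (\ref{gen}), $Z$ has drift $\sum_kw_k(\dot\phi_k+(A\phi)_k)$ and quadratic variation rate
$\sum_{k\ne m}c_{km}w_kw_m(\phi_k-\phi_m)^2$. Put $R_k=\max(R,|\zeta_k|)$, so that
$R_k/2\le\phi_k^{-1/2}\le3R_k$. Call $m$ near to $k$ if $|\zeta_m|\le16R_k$.

We have $|\dot\phi_k|\le C\phi_k|\dot\xi_k|/R_k$ and
$\phi_m-\phi_k\ge-C\phi_k|\xi_k-\xi_m|/R_k$. Use these and (\ref{near}) for near $m$. For the
other $m$, use $\phi_m\ge0$, (\ref{far}) and $\Lambda(R_k)\le\Lambda(R)$. The drift of $Z$ is
then at least $-(\Lambda(R)+Cb)Z$.

If $\phi_k\ge\phi_m$, the identity $\phi_k-\phi_m=\phi_k\phi_m(|\xi_m|^2-|\xi_k|^2)$ gives
\[
 c_{km}(\phi_k-\phi_m)^2\le C\phi_k\phi_m\,\frac{c_{km}|\xi_k-\xi_m|^2}{R_k^2}
 \le Cb\,\phi_k\phi_m .
\]
The last step uses (\ref{near}) and $|\xi_k-\xi_m|\le19R_k$ for near $m$, and (\ref{far})
otherwise. So the quadratic variation rate is at most $CbZ^2$.

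Since $Z(0)=R^{-2}$, It\^o's formula gives $\ln Z(t)\ge-2\ln R-t\Lambda(R)-C+M_t$, where $M$
is a continuous martingale with $\langle M\rangle_T\le C$. The exponential martingale
inequality concludes the proof.
\end{proof}

\begin{lemma}\label{l:lower}
Fix $\beta>0$ and put $\delta=N^{-7\beta}$. If
$\theta_j:=\int_{T-\delta}^T\Gamma_j\,\de t\le N^{-6\beta}$, then
\[
 \Prob_W\big(w_j<N^{-11\beta}\Pi(|\zeta_j|)\big)\le CN^{-\beta}.
\]
\end{lemma}

\begin{proof}
Let $s=T-\delta$ and $\Pi_*=\Pi(\max(|\zeta_j|,h))$. Let $R$ attain the maximum that defines
$\Pi_*$, and take $\phi$ as in Lemma~\ref{l:mass}. Since $\delta\Lambda(h)\le1$,
Lemma~\ref{l:upper} gives $\E_Ww_j(t)\le N^\beta\Pi_*$ on $[s,T]$.

On $[s,T]$, let $\tilde\psi$ start from $\psi(s)$ and solve (\ref{du}) with the terms
containing $\de W_{mj}$ deleted from the equations for $m\ne j$. The drifts are kept. Put
$e=\psi-\tilde\psi$. It\^o's isometry gives
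\[
 \frac{\de}{\de t}\sum_{m\ne j}\E_W|e_m|^2\le\Gamma_j\E_Ww_j,\qquad
 \frac{\de}{\de t}\E_W|e_j|^2\le\Gamma_j\sum_{m\ne j}\E_W|e_m|^2 .
\]
Hence, on $[s,T]$,
\begin{equation}\label{err}
 \sum_m\E_W|e_m|^2\le2N^{-5\beta}\Pi_*,\qquad \E_W|e_j|^2\le N^{-11\beta}\Pi_* .
\end{equation}

Let $\mathcal G$ be generated by the noise up to time $s$ and by all $W_{mn}$ with $m,n\ne j$.
The $\tilde\psi_m$ with $m\ne j$ are $\mathcal G$-measurable, and so is
\[
 \Sigma=w_j(s)+\int_s^T\sum_{m\ne j}c_{jm}|\tilde\psi_m|^2\,\de t .
\]
Given $\mathcal G$, the variable $\tilde\psi_j(t)$ is a constant plus a circular complex
Gaussian. Its second moment is at most $\Sigma$, and at $t=T$ it is at least
$e^{-\theta_j}\Sigma$. Any such variable $X$ satisfies $\Prob(|X|^2\le x)\le Cx/\E|X|^2$, by
the formula for its density.

We now bound $\Sigma$ from below. Write $\|\psi\|^2=\int_s^T\sum_m\phi_m|\psi_m|^2\de t$ and
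$y=\delta N^{-\beta}\Pi_*/4$. By Lemma~\ref{l:mass}, (\ref{err}) and the triangle inequality,
$\|\tilde\psi\|^2\ge y$ outside an event of probability $O(N^{-4\beta})$. On the other hand
$|z_j-z_m|\le|\xi_m|+4R$, so $\phi_m\le17c_{jm}$ and
$\E_W[\|\tilde\psi\|^2\mid\mathcal G]\le18\Sigma$. By Markov's inequality given $\mathcal G$,
$\Prob_W(\Sigma\le N^{-\beta}y)\le CN^{-\beta}$.

It follows that $|\tilde\psi_j(T)|^2\ge N^{-2\beta}y=N^{-10\beta}\Pi_*/4$ outside an event of
probability $O(N^{-\beta})$. By (\ref{err}), $|e_j(T)|^2\le N^{-10\beta}\Pi_*/16$ outside
another such event. Then $w_j\ge N^{-10\beta}\Pi_*/16$, and (\ref{doubling}) finishes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:profile}]
Part (a) follows from Lemma~\ref{l:upper} with a fixed $p>2/\varepsilon$ and a union bound.

For (b), take $\beta=\varepsilon/11$ and call $j$ bad if $\theta_j>N^{-6\beta}$. By
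Lemma~\ref{l:paths}, the expected fraction of bad indices on $\Omega$ is at most
$CL^3N^{-\beta}$. Apply (\ref{cover}) to the counting measure of the $z_k(0)$. It shows that
the fraction of bad indices in $B(z_i(0),r)$, averaged over $i$, is at most $C$ times the
overall fraction. Lemma~\ref{l:lower} handles the indices that are not bad. Markov's
inequality and a union bound over the $O(L)$ relevant radii give (b).

For (\ref{ipr}), sum (a) over dyadic annuli using (\ref{doubling}), and use (b) with the
monotonicity of $\Pi$. Since $n(1)\le CL^2$, part (b) with $r=1$ allows no exceptions, and
so it applies to $j=i$.
\end{proof}

\subsection{Methods: Fixed potentials}

\begin{lemma}\label{l:mean}
Assume (A), and let $0\le\nu\le C$ be a density supported in $\D$ with
$\|\rho_1-\nu\|_{L^1}=o(N)$. Write $\nu[r]=\int_{B(z_i(0),r)}\nu$. Then, in probability and
uniformly in $R\ge h$,
\[
 \Lambda(R)=2\int_R^\infty\nu[r]\,\frac{\de r}{r^3}+o(L).
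\]
Moreover, w.h.p. $L^{-3}\nu[r]\le n(r)\le L^3(1+\nu[r])$ for all $r\in\{1,2,4,\dots\}$.
\end{lemma}

\begin{proof}
Define $\rho_1[r]$ in the same way. Given $z_i(0)$, the variable $n(r)-1$ is a sum of
independent Bernoulli variables, with mean in $[\rho_1[r]-1,\rho_1[r]]$. If $z_i(0)\in\D$ and
$r\ge1$, then $\rho_1[r]\le Cr^2$. The density of $z_i(0)$ is $\rho_1/N$, which is at most
$C/N$ on $\D$. By Fubini's theorem,
\[
 \E\big[|n(r)-\nu[r]|;\,z_i(0)\in\D\big]\le Cr+Cr^2\|\rho_1-\nu\|_{L^1}/N=o(r^2)
\]
uniformly in $r\ge h$. Insert this in
$\Lambda(R)=2\int_R^\infty n(r)r^{-3}\de r-n(R)/R^2$. The radii $r>N^K$ contribute $O(1)$, so
the first claim follows.

By (\ref{cover}), the average of $\nu[r]/n(r)$ over $i$ is at most $C$. For the opposite
bound, replace the law of $z_i(0)$ by the normalized $\nu$, at a cost $o(1)$ in total
variation. Then (\ref{cover}) gives $\E[(n(r)-1)/\nu[r]]\le\E[\rho_1[r]/\nu[r]]\le C$. Use
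Markov's inequality for the $O(L)$ relevant radii.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fixed}]
We use the following known facts \cite{hm,ahm}. There is a compact set $\mathcal S$ such that
$\rho=1_{\mathcal S}\Delta V/4\pi$ is a probability density and $\rho_1(\sqrt Nx)\,\de x$
converges weakly to $\rho(x)\,\de x$. Also, w.h.p. all $z_k/\sqrt N$ lie in a fixed disc. In
particular (A) holds.

By Lemma~\ref{l:static}, $\rho_1(\sqrt Nx)\le(\Delta V(x))_+/4\pi+o(1)$ locally uniformly.
This bound and weak convergence show that the mass outside $\mathcal S$ tends to zero. The
same bound on $\mathcal S$, with equality of the total masses, then gives convergence in
$L^1$. So Lemma~\ref{l:mean} applies with $\nu(z)=\rho(z/\sqrt N)$.

By Lebesgue's differentiation theorem, $T\nu[r]/r^2=g+o(1)$ in probability, uniformly for
$r\le\sqrt N/L$. Hence, for $R=N^{x/2}\ge h$ with $x\le1$,
\[
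 R^{-2}e^{-T\Lambda(R)}=N^{-x-g(1-x)+o(1)} ,
\]
while $\Lambda(R)\le1$ for $R\ge\sqrt N$. With $g'=\min(g,1)$, this gives
$\Pi(N^{x/2})=N^{-x-g'(1-x)+o(1)}$ for $0\le x\le1$. Moreover $n(N^{x/2})\le N^{x+o(1)}$,
$n(1)\ge1$ and $n(C\sqrt N)=N$. The exponents are linear in $x$, so the maximum in
(\ref{ipr}) is $N^{\max(-qg',\,1-q)+o(1)}$. Finally, $\min\{q-1,qg'\}=\min\{q-1,qg\}$.
\end{proof}

\subsection{Methods: Prescribed spectra}

We prove Theorem~\ref{t:any} in four steps.

\paragraph*{Reduction:}
It suffices to realize a sequence of functions that converges pointwise to $\tau$. Indeed,
one can then use the $n$-th model for $N_n\le N<N_{n+1}$, with $N_n$ growing fast enough.
This gives convergence at rational $q$, and monotonicity in $q$ gives the rest.

Every supporting line of an admissible function has the form $q\mapsto\alpha q-x$, with
$0\le x\le1$ and $\alpha\ge x$. Replacing $\tau$ by $(1-\epsilon)\tau+\epsilon(q-1)$, we may
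assume that all slopes are positive. Approximate $\tau$ by the minimum of finitely many
supporting lines, one of them at $q=1$, and of a line $\alpha q-1$ with large $\alpha$. Let
$\alpha(\cdot)$ be the largest convex non-decreasing function on $[0,1]$ that lies below the
corresponding points $(x,\alpha)$. The approximating function equals
\begin{equation}\label{target}
 \min_{0\le x\le1}\,[\,q\,\alpha(x)-x\,] .
\end{equation}
Here $\alpha$ is piecewise linear, $\alpha(0)>0$, and $\min_x(\alpha(x)-x)=0$. Let $D>0$ be
the smallest minimizer. Let $0=x_0<x_1<\dots<x_J=1$ be the break points of $\alpha$, with $D$
among them. For $x_a\le D$, write the slope of $\alpha$ on $(x_{a-1},x_a)$ as $1-\gamma_a$.
Then $1\ge\gamma_1\ge\gamma_2\ge\dots>0$.

\paragraph*{The potential:}
Define the non-increasing sequence of densities
\[
 d_a=\gamma_a/\pi\quad(x_a\le D),\qquad d_a=N^{x_a-\alpha(x_a)}/L\quad(x_a>D).
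\]
Let $E_1$ be a square of side $\ell_1$. Let $E_{a+1}$ be an $m_a\times m_a$ square array of
translates of $E_a$ with spacing $s_a$, where
\[
 m_a=\lfloor N^{(x_{a+1}-x_a)/2}\rfloor,\qquad s_a=\ell_a\sqrt{d_a/d_{a+1}},\qquad
 \ell_{a+1}=m_as_a .
\]
Thus $E_a$ lies in a square of side $\ell_a$. Put $E=E_J$, centred at the origin, and
$\nu=d_11_E$. Choose $\ell_1$ so that $\int\nu=N+1$. Each copy of $E_a$ then carries the mass
$d_a\ell_a^2=(1+o(1))N^{x_a}$. Let $\tilde\nu$ be the convolution of $\nu$ with a smooth
probability density supported in the unit disc, and set
\[
 Q(z)=2\int\ln|z-y|\,\tilde\nu(y)\,\de y .
\]
Then $0\le\Delta Q\le4\pi d_1\le4$. Since $Q=2(N+1)\ln|z|+o(1)$ at infinity, $Q$ is
confining.

\paragraph*{The eigenvalues fill $E$:}
Lemma~\ref{l:static} gives $\rho_1\le d_1$ everywhere, and $\rho_1\le C/r^2$ at distance
$r\ge2$ from $E$. Let $R_0=C\ell_J$ be such that $\tilde\nu$ is supported in $B(0,R_0)$. The
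set $E$ consists of $O(N/\ell_1^2)$ squares, so the mass of $\rho_1$ in
$B(0,2R_0)\setminus E$ is at most $CN\ell_1^{-2}(\ell_1+L)=o(N)$.

For $\deg P<N$, the function $|P|^2e^{-Q}|z|^4$ is subharmonic on $|z|>R_0$ and bounded at
infinity. The maximum principle gives $\rho_1(z)\le CR_0^2|z|^{-4}$ for $|z|\ge2R_0$. So (A)
holds with $R_N=NR_0$, and the mass of $\rho_1$ outside $E$ is $o(N)$. Since
$\rho_1\le\nu$ on $E$, we get $\|\rho_1-\nu\|_{L^1}=o(N)$, and Lemma~\ref{l:mean} applies.

\paragraph*{The exponents:}
The point $z_i(0)$ is asymptotically uniform on $E$ in total variation. So w.h.p., for every
$a$, it lies at distance at least $\ell_a/L$ from the boundary of its square of side
$\ell_a$. With $s_0=1$, counting lattice cells gives
\begin{align}
 \nu[r]&=(1+o(1))\,\pi d_ar^2 &&\text{for } Ls_{a-1}\le r\le\ell_a/L,\label{c1}\\
 \nu[r]&\asymp d_a\ell_a^2+d_{a+1}r^2&&\text{for }\ell_a\le r\le\ell_{a+1}.\label{c2}
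\end{align}
For $x_a\le D$ we have $\ell_a\asymp N^{x_a/2}$, and for $x_a<D$ also $s_a\asymp\ell_a$. For
$x_a>D$ we have $\ell_a^2=N^{\alpha(x_a)+o(1)}$ and $d_a\le1/L$.

By (\ref{c2}), the radii above $N^{D/2}$ contribute $O(1)$ to $\int\nu[r]r^{-3}\de r$. The
smaller radii not covered by (\ref{c1}) contribute $O(\ln L)$. Hence, for $x\le D$ with
$N^{x/2}\ge h$,
\[
 \Lambda(N^{x/2})=L\int_x^D(1-\alpha')+o(L)=L\,(\alpha(x)-x)+o(L).
\]
As $\alpha$ is non-decreasing, it follows that
\[
 \Pi(N^{x/2})=N^{-\alpha(x)+o(1)},\qquad n(N^{x/2})=N^{x+o(1)}\qquad(0\le x\le D).
\]
For $r\ge N^{D/2}$ we have $\Pi(r)=N^{o(1)}r^{-2}$. By (\ref{c2}), $\ln(n(r)\Pi(r)^q)$ is then
within $o(L)$ of a convex function of $\ln r$ on each interval $[\ell_a,\ell_{a+1}]$ with
$x_a\ge D$. At $r=\ell_a$ it equals $L(x_a-q\alpha(x_a))+o(L)$, and radii beyond $\ell_J$ give
nothing larger. So (\ref{ipr}) shows that $\tau_N(q)$ converges to (\ref{target}). \qed

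\subsection{Methods: Hermitian models}

We prove Theorem~\ref{t:herm}. By scaling we may take $T=1$. All constants in this
subsection are universal. Define $\zeta_k$ and $n(r)$ as before. By (\ref{lz}), w.h.p. no
eigenvalue moves by more than $h$, and we work on this event. Let
$\mathcal R=\{h,2h,4h,\dots\}\cap[h,N^2]$ and $a=L^3$.

\paragraph*{The scale of an eigenvector:}
An interval of length $2R$ splits into at most $2R/r+1$ intervals of length at most $r$. As
in (\ref{cover}), the average of $n(R)/n(r)$ over $i$ is therefore at most $3R/r$ for
$r\le R$. So w.h.p.
\[
 n(R)/R\le L^3\,n(r)/r\qquad\text{for all }r\le R\text{ in }\mathcal R .
\]
Let $\varrho$ be the largest $R\in\mathcal R$ with $n(R)\ge L^{10}R^2$, and let $\varrho=h$ if
there is none. In both cases $n(2\varrho)<4L^{10}\varrho^2$. Using also $n\le N$, we get
\begin{equation}\label{linear}
 n(R)\le CL^{13}\varrho R\qquad\text{for all }R\ge\varrho .
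\end{equation}
We will show that $S_{1/2}\le\ln\varrho^2+C\ln L$ and $S_\infty\ge\ln\varrho^2-C\ln L$.

\paragraph*{Short jumps:}
For $R\in\mathcal R$, split the rates as $c=c'+c''$ with $c''_{km}=\min(c_{km},R^{-2})$, and
put $\kappa_k=\sum_mc''_{km}$. Let $X$ be the walk with rates $c'$ started at $i$, and let
$Y_t=z_{X_t}(t)$. Because $i$ is uniform and the rates are symmetric, $(z,X)$ is stationary
and reversible. As in (\ref{lz}), for $s\le t\le1$,
\[
 2(Y_s-Y_0)=M_s-(\hat M_t-\hat M_{t-s}),
\]
where $M$ and $\hat M$ are the martingale parts of $Y$ and of its reversal on $[0,t]$. Their
jumps are at most $R$. Their predictable quadratic variations are at most $1+R^2I_t$, where
$I_t=\int_0^t\kappa_{X_s}\de s$.

Freedman's inequality \cite{freedman} states that a martingale started at $0$, with jumps at
most $R$, reaches modulus $x$ while its predictable variation is at most $v$ with probability
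at most $2\exp[-x^2/(2v+2Rx)]$. Take $x=4Ra$ and $v=2R^2a$. This gives
$\Prob(\sup_{s\le t}|Y_s-Y_0|>6Ra,\ I_t\le a)\le4e^{-a}$.

Let $\E_X$ average over the walk only, and put
$\mathcal E_t=\E_X[e^{-I_t};\,\sup_{s\le t}|Y_s-Y_0|>6Ra]$. Then $\E\,\mathcal E_t\le5e^{-a}$,
so w.h.p.
\begin{equation}\label{exit}
 \mathcal E_1+\int_0^1\mathcal E_t\,\de t\le e^{-a/2}\qquad\text{for all }R\in\mathcal R .
\end{equation}
From now on we fix $i$ and eigenvalue paths for which (\ref{linear}) and (\ref{exit}) hold.

\paragraph*{Upper bound on $S_{1/2}$:}
Let $R\in\mathcal R$ with $R\ge\varrho$. Until its first $c''$-jump, the walk with rates $c$
is the walk $X$ killed at rate $\kappa$. If $|z_k(t)-z_i(0)|\le6Ra$, then by (\ref{linear})
\[
 \kappa_k\le\frac{n(16Ra)}{R^2}+\sum_{|\zeta_m|>16Ra}\frac4{\zeta_m^2}
 \le CL^{16}\frac\varrho R ,
\]
while $\kappa_k\le N$ always. The probability of being killed is
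$\int_0^1\E_X[e^{-I_t}\kappa_{X_t}]\de t$. Hence
\[
 \E_W\sum_{|\zeta_j|>7Ra}w_j\le CL^{16}\frac\varrho R+N\int_0^1\mathcal E_t\,\de t+\mathcal E_1
 \le CL^{16}\frac\varrho R .
\]
By the Cauchy--Schwarz inequality and (\ref{linear}), each shell $7Ra<|\zeta_j|\le14Ra$
contributes at most $CL^{16}\varrho$ to $\E_W\sum_j\sqrt{w_j}$. The same holds for the
central interval $|\zeta_j|\le7\varrho a$, and for the at most $N$ indices beyond the last
shell. There are $O(L)$ shells, so w.h.p. $\sum_j\sqrt{w_j}\le L^{18}\varrho$. This is the
required bound.

\paragraph*{Lower bound on $S_\infty$:}
If $\varrho=h$ the bound is trivial. Otherwise $L^{10}\varrho^2\le n(\varrho)\le N$, and we
take $R=\varrho$. While $|Y_s-Y_0|\le6\varrho a$, we have
$\kappa_{X_s}\ge(n(\varrho)-1)/(8\varrho a)^2\ge a$. With (\ref{exit}), this gives
\begin{equation}\label{survive}
 \E_Xe^{-I_1}\le2e^{-a/2}.
\end{equation}

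Let $p=\lceil L\rceil$ and $\vartheta=p/\varrho^2\in[1/N,1]$, and fix $j$. For a configuration
$y$ of $|y|\le p$ particles, let $H(t,y)$ be the probability that the chain (\ref{emf}),
started from $y$ at time $t$, has all its particles at $j$ at time $1$. Set
$H(t,\emptyset)=1$. Reversibility with respect to $\omega$ gives
$H(0,(i,\dots,i))=\E_Ww_j^p$.

By (\ref{emf}), $H(t,y)=|y|!\,\E\prod_rw'_{y_r}(1-t)/\omega(y)$, where $w'$ is the diffusion
(\ref{gen}) started at $j$ with the time-reversed rates. Since $\sum_mw'_m=1$ and adding a
particle does not decrease $\omega$,
\begin{equation}\label{sum}
 \sum_mH(t,y^{r\to m})\le p\,H(t,y\setminus r),
\end{equation}
where $y\setminus r$ is $y$ with its $r$-th particle removed.

Consider a modified chain, with generator $\mathcal L'$, in which a particle at $k$ jumps to
$m$ at rate $c'_{km}+c_{km}\eta_m$ and is removed at rate $\kappa_k+1$. Put
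$G=\vartheta^{p-|y|}H$. Using $(\partial_t+\mathcal L)H=0$, $c''\le\varrho^{-2}$ and
(\ref{sum}), we find
\[
 (\partial_t+\mathcal L')G=\vartheta^{p-|y|}\sum_r\Big[(\kappa_{y_r}+1)\,\vartheta\,H(y\setminus r)
 -\sum_mc''_{y_rm}H(y^{r\to m})-H(y)\Big]\ge-p\,G .
\]
So $e^{pt}G$ is a submartingale along the modified chain. At time $1$, $G$ equals
$\vartheta^p$ if no particle is left, and it is at most $1$ otherwise.

In the equation for the mean occupation numbers of the modified chain, the terms
$c_{km}\eta_k\eta_m$ cancel by symmetry. These means therefore evolve as the walk $X$ killed
at rate $\kappa+1$, and the expected number of survivors is at most $p\,\E_Xe^{-I_1}$. By
(\ref{survive}),
\[
 \E_Ww_j^p\le e^p\big(\vartheta^p+2pe^{-a/2}\big)\le2(e\vartheta)^p .
\]
Hence $\Prob_W(\max_jw_j>e^3\vartheta)\le2Ne^{-2p}\to0$. So w.h.p.
$S_\infty\ge\ln\varrho^2-C\ln L$, which completes the proof. \qed

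\end{document}
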